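\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\X}{{\mathcal X}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vO}{\mathbf{0}}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Role of the Alphabet Size in\\ Block Secure Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
The effect of the alphabet size on the block security of index codes is
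studied. Dau, Skachek and Chee (2010) showed that linear schemes over large
fields can be more secure than binary linear schemes. It is shown here that
nonlinear binary schemes can reverse this comparison. For an absolute
constant $C$ and all $b,Q\ge2$ and $n\ge CbQ\log^5Q$, there is an instance
with $n$ messages on which a binary scheme of optimal length is weakly secure
against every adversary who knows fewer than $b$ messages. On the same
instance, every scalar or vector linear scheme over an alphabet of size
$q\le Q$ leaks information to some adversary who knows one message, and
reveals all messages to some adversary who knows $O(q\log^5q)$ of them. The
range of $q$ is optimal up to a factor polylogarithmic in $n/b$. The instance
has up to $n2^n$ receivers, and a size exponential in $b$ is necessary. It is
also shown that, if a private key and a leakage $\epsilon<1/2$ are allowed,
then on every instance with $m$ receivers a binary scheme comes within
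$\log m+\log\log n+O(\log(1/\epsilon))$ of the best security level over any
alphabet. The term $\log m$ cannot be avoided.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Index Coding with Side Information (ICSI), proposed by Birk and
Kol~\cite{BK}, models a server that broadcasts to clients who already hold
part of its data. Each client requests one of $n$ messages and knows some of
the others. The server codes across the messages so that one broadcast serves
everybody. Bar-Yossef \emph{et al.}~\cite{BBJK} characterized the shortest
scalar linear solutions, and nonlinear solutions were later found to be
shorter on some instances~\cite{LS,AHLSW,ESG}.

Dau, Skachek and Chee~\cite{DSC,DSCj} asked what the broadcast reveals to an
adversary who also holds some messages. They extended the weak security
of~\cite{BN} to block security. Say that a scheme has \emph{security level}
$b$ if an adversary who knows any $b-1$ messages learns nothing about any
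other single message. They proved that the best level of a scheme based on a
linear code of minimum distance $d$ is $d-1$. In~\cite[Section IV-D]{DSC}
they gave an instance on which a Reed--Solomon code has a much higher level
than any binary linear code.

Ong \emph{et al.}~\cite{OVYKY} settled the case of large alphabets. Let
$\delta$ be the least number of messages known to a receiver. No scheme has a
level above $\delta$, and an MDS code, which exists over every field with at
least $n$ elements, attains $\delta$. Hence, in contrast with the length, the
security level of linear schemes cannot be beaten when the field is
unrestricted. The question is what happens over smaller alphabets, and whether
the weakness of binary schemes found in~\cite{DSC} is really due to their
alphabet.

Our main result (Theorem~\ref{thm:main}) is an instance on which the advantage
lies with the binary alphabet. Let $N=n/b$ exceed a suitable constant. The
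instance has a deterministic binary scheme of optimal length and of level $b$,
with no leakage at all. Yet no linear scheme over an alphabet of size
$q\le cN/\log^5N$ has even level $2$, where $c>0$ is a constant. Moreover,
each such scheme reveals all messages to some adversary who knows
$O(q\log^5q)$ of them. This covers scalar and vector linear schemes, schemes
over mixed fields, and linear schemes with private keys. For fixed $q$, the
gap is between level $\Omega(n)$ and level at most $1$.

The range of $q$ is nearly optimal. Whenever some scheme has level $b$, every
field of size at least $6N$ admits a linear scheme of level at least
$b/(4\log 6N)-4$ (Theorem~\ref{thm:tight}). Our instance is not explicit and
has up to $n2^n$ receivers. We show that any instance with such a gap has size
exponential in~$b$.

We then bound the advantage of large alphabets in the opposite direction
(Theorem~\ref{thm:leak}). If the sender has a private key and a leakage
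$\epsilon<1/2$ is tolerated, every instance with $m$ receivers has a binary
scheme of level $\delta-\log m-\log\log n-O(\log(1/\epsilon))$. In the worst
case a loss of $\log m-O(\log\log m)$ is necessary.

The closest earlier separations known to us compare nonlinear binary codes
with linear \emph{binary} codes. Stinson and Massey~\cite{SM} constructed
$5$-resilient functions with parameters that no binary linear function
attains. Riis~\cite{Riis} and Dougherty, Freiling and Zeger~\cite{DFZ} gave
networks that have a binary solution but no binary scalar linear one. We
borrow from network coding the device of placing receivers at sets of
coordinates that determine a word of a given code. The argument that excludes
all linear schemes at once, in Lemmas~\ref{lem:array} and~\ref{lem:dep},
appears to be new.

Section~\ref{sec:prelim} collects probabilistic tools, and
Section~\ref{sec:model} describes the model. The main theorem and its
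optimality are proved in Section~\ref{sec:main}. Section~\ref{sec:leak}
treats small leakage, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary unless a base is shown, and all implied constants are
absolute. We write $[n]=\{1,\ldots,n\}$, and $\vx_T$ for the restriction of a
vector $\vx$ to $T\subseteq[n]$. For a set $U$ of vectors,
$U_T=\{\vu_T:\vu\in U\}$. Up to isomorphism there are at most $q$ abelian
groups of order $q$, because an integer $\alpha$ has at most $2^\alpha$
partitions.

\medskip
\begin{theorem}[Hoeffding~\cite{Hoef}]
\label{thm:hoef}
The average of $M$ independent $\{0,1\}$-valued random variables exceeds its
expectation by $\theta>0$ or more with probability at most $e^{-2\theta^2M}$.
The same bound holds for deviations below the expectation.
\end{theorem}

\medskip
\begin{theorem}[Plotkin bound, see~\cite{MS}]
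\label{thm:plotkin}
A binary code of length $\nu$ and minimum distance at least $d>\nu/2$ has at
most $2d/(2d-\nu)$ words.
\end{theorem}
\medskip

We use the following standard fact. Let $\vv^1,\ldots,\vv^k$ be independent
uniform elements of a finite abelian group. Then the sums
$\sum_{j\in I}\vv^j$, for $\varnothing\ne I\subseteq[k]$, are uniform and
pairwise independent. Indeed, of two distinct sums, one contains a term that
the other lacks.

The next lemma is a form of Bessel's inequality.

\medskip
\begin{lemma}
\label{lem:bessel}
Let $E_i$, $i\in J$, be finitely many events of probability at least $1/q$.
Suppose that for each $i\in J$ there are at most $\Delta$ indices $j\in J$
such that $E_i$ and $E_j$ are not independent. Then, for every event $B$,
\[
\sum_{i\in J}\bigl(\Pr(B\mid E_i)-\Pr(B)\bigr)^2\le q\Delta\Pr(B).
\]
\end{lemma}

\begin{IEEEproof}
Let $\pi_i=\Pr(E_i)$ and $\eta_i=(1_{E_i}-\pi_i)/\sqrt{\pi_i}$. Then
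$\mathbb E\eta_i^2\le1$, and $\mathbb E\eta_i\eta_j=0$ when $E_i$ and $E_j$
are independent. Put
\[
\alpha_i=\mathbb E[1_B\eta_i]=\sqrt{\pi_i}\,\bigl(\Pr(B\mid E_i)-\Pr(B)\bigr)
\]
and $F=\sum_i\alpha_i\eta_i$. From
$|\alpha_i\alpha_j|\le(\alpha_i^2+\alpha_j^2)/2$ we get
$\mathbb EF^2\le\Delta\sum_i\alpha_i^2$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_i\alpha_i^2\Bigr)^2=(\mathbb E[1_BF])^2
\le\Pr(B)\,\Delta\sum_i\alpha_i^2 .
\]
Hence $\sum_i\alpha_i^2\le\Delta\Pr(B)$, and it remains to use $\pi_i\ge1/q$.
\end{IEEEproof}

\section{Index Coding and Some Basic Results}
\label{sec:model}

\subsection{Coding Model}

The message vector $\vX=(X_1,\ldots,X_n)$ is uniform on $\Sigma^n$, where
$\Sigma$ is an alphabet of size $q\ge2$. An \emph{instance} consists of
$m\ge1$ receivers. Receiver $j$ knows $\vX_{\X_j}$ and requests $X_{f(j)}$,
where $f(j)\notin\X_j\subseteq[n]$. As in~\cite{DSC}, several receivers may
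request the same message. Let $\delta=\min_j|\X_j|$.

A \emph{scheme} broadcasts $S=\mathsf E(\vX,K)$, where the key $K$ is
independent of $\vX$ and is known only to the sender. Each receiver must
recover its request without error from $S$ and its side information. The
scheme is \emph{deterministic} if $K$ is constant, and \emph{binary} if $q=2$.
Its \emph{length} is the logarithm to base $q$ of the number of values of $S$.

We recall the notions of~\cite{DSC}. An adversary of \emph{strength} $t$ knows
$S$ and $\vX_{\X_A}$, where $|\X_A|=t$. A scheme is \emph{$\ell$-block secure}
against it if $\vX_B$ is independent of $(S,\vX_{\X_A})$ for every $\ell$-set
$B$ disjoint from $\X_A$. It is \emph{weakly secure} if this holds for
$\ell=1$, and \emph{completely insecure} if $(S,\vX_{\X_A})$ determines $\vX$.

\medskip
\begin{definition}
Let $0\le b\le n$. A scheme has \emph{(security) level} $b$ if $\vX_T$ is
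independent of $S$ whenever $|T|\le b$. It has \emph{level $b$ with leakage
$\epsilon$} if, whenever $|T|\le b$, the total variation distance between
$(S,\vX_T)$ and $(S,\vX'_T)$ is at most $\epsilon$. Here $\vX'$ is uniform on
$\Sigma^n$ and independent of $S$.
\end{definition}
\medskip

A scheme of level $b$ is $(b-t)$-block secure against all adversaries of
strength $t<b$. Conversely, by the chain rule for mutual information, weak
security against all adversaries of strength $b-1$ implies level $b$.

If a scheme has level $b$, even with a leakage $\epsilon<1/2$, then
\begin{equation}
\label{eq:delta}
b\le\delta .
\end{equation}
Indeed, for $T=\X_j\cup\{f(j)\}$, each value of $S$ confines $\vX_T$ to at
most a fraction $1/q$ of its values. For a prime power $q\ge n$, the scheme
based on an $[n,n-\delta,\delta+1]_q$ Reed--Solomon code has level
$\delta$~\cite[Theorem~1]{OVYKY}.

\subsection{Linear Schemes}

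We call a scheme \emph{linear} if $\Sigma$ is an abelian group, $K$ is uniform
on a finite abelian group, and $\mathsf E$ is a group homomorphism. This
includes the scalar linear schemes of~\cite{DSC}, vector linear schemes, and
linear schemes over rings or products of fields. In every case $q$ is the
number of values of a whole message. The \emph{kernel} of a linear scheme is
the subgroup
\[
U=\{\vu\in\Sigma^n:\ \mathsf E(\vu,\kappa)=0\text{ for some key }\kappa\}.
\]
For a scalar scheme based on a code $\mathcal C$, it is $\mathcal C^\perp$.

\medskip
\begin{lemma}
\label{lem:kernel}
Let $U$ be the kernel of a linear scheme.
\begin{enumerate}
\item If $\vu\in U$ vanishes on $\X_j$, then $u_{f(j)}=0$.
\item The scheme has level $b$ if and only if $U_T=\Sigma^T$ for all
$|T|\le b$. Otherwise it does not have level $b$ with any leakage
$\epsilon<1/2$.
\item If no nonzero word of $U$ vanishes on $\X_A$, then the scheme is
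completely insecure against $\X_A$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In 1), receiver $j$ has the same view for $(\vu,\kappa)$ as for $(\vO,0)$, so
it has the same output. Given $S$, the pair $(\vX,K)$ is uniform on a coset of
$\ker\mathsf E$, and hence $\vX$ is uniform on a coset of $U$. This gives 3).
It also gives 2), since a proper subgroup contains at most half of $\Sigma^T$.
\end{IEEEproof}

\section{Binary Schemes versus Linear Schemes}
\label{sec:main}

The instance is built from a binary array that looks random, although any $b$
of its columns are exactly independent. Every nonzero kernel word of a linear
scheme will force two rows of the array to agree wherever that word vanishes.
From $k$ kernel words we can form $2^k-1$ sums, but at a given coordinate
these sums have at most $q^k$ possible vanishing patterns. The array is chosen
so that it cannot supply agreements with so few patterns.

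\subsection{A Nonlinear Orthogonal Array}

For an integer $q\ge2$, let $k_q$ be the least positive integer $k$ with
$2^k>2^{11}qk^4$. Put $L_q=2^{k_q}-1$ and $h_q=4k_q^4$. These numbers are
nondecreasing in $q$, and $k_q=O(\log q)$. By the choice of $k_q$,
\begin{equation}
\label{eq:L}
512\,q\,h_q\le L_q=O(q\log^4q).
\end{equation}

A \emph{label} is either an unordered pair of distinct points of $\ff_2^r$ or
the symbol $\bot$. There are at most $2^{2r}$ labels.

\medskip
\begin{definition}
A \emph{template of order $q$} consists of an abelian group $\Sigma$ of order
$q$ and a label $\tau(I)$ for each nonempty $I\subseteq[k_q]$. For
$\vp\in\Sigma^{k_q}$, let $\Gamma_{\vp}$ be the simple graph on $\ff_2^r$ with
edge set
\[
\Bigl\{\tau(I):\ \sum_{j\in I}p_j=0\Bigr\}\setminus\{\bot\}.
\]
A function $g:\ff_2^r\to\ff_2$ \emph{fits} the template if, for some $\vp$,
the graph $\Gamma_{\vp}$ has at least $h_q$ edges and $g$ takes equal values
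at the two ends of each of them.
\end{definition}

\medskip
\begin{lemma}
\label{lem:array}
Let $Q\ge2$ and $1\le b\le n$ be integers. Put $w=2k_Q+5$ and
\[
r=b\bigl(w+1+\lceil\log(en/b)\rceil\bigr)+2,
\]
and assume that $rL_Q\le n/4$. Then there is a map
$G=(g_1,\ldots,g_n):\ff_2^r\to\ff_2^n$, with $g_i(\vz)=z_i$ for $i\le r$, such
that
\begin{enumerate}
\item for uniform $\vz$ and every $b$-set $T$, the vector $G(\vz)_T$ is
uniform;
\item for $\vz\ne\vz'$, the vectors $G(\vz)$ and $G(\vz')$ differ in at least
$n/3$ coordinates;
\item for every template of order at most $Q$, fewer than $3n/4$ of the
functions $g_i$ fit it.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The assumption and~(\ref{eq:L}) give $r\le n/100$, $Q\le n$ and
$n\ge2^{14}$. For each $i>r$ choose, uniformly and independently, a linear map
$A_i:\ff_2^r\to\ff_2^w$, a vector $\va_i\in\ff_2^r$, and a function
$\psi_i:\ff_2^w\to\ff_2$. Set
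\[
g_i(\vz)=\psi_i(A_i\vz)+\va_i\cdot\vz .
\]
We show that each property fails with probability at most $1/4$.

1) Fix $T$. List the linear forms $z_i$ for $i\in T\cap[r]$, followed by the
$w$ coordinates of $A_i\vz$ and the form $\va_i\cdot\vz$ for each
$i\in T\setminus[r]$. There are at most $(w+1)b$ forms. A random form lies in
the span of $j$ given forms with probability at most $2^{j-r}$. So the list is
linearly dependent with probability less than $2^{(w+1)b-r}$. The sum of these
probabilities over the at most $(en/b)^b$ sets $T$ is at most $1/4$. If the
list is independent, its values at a uniform $\vz$ are independent uniform
bits. Then $G(\vz)_T$ is uniform, even conditionally on the values $A_i\vz$
for $i\in T\setminus[r]$.

2) Fix $\vz\ne\vz'$. Because of the vectors $\va_i$, the bits
$g_i(\vz)+g_i(\vz')$ for $i>r$ are independent and uniform. There are at least
$0.99n$ of them. By Theorem~\ref{thm:hoef} with $\theta=0.16$, fewer than
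$n/3$ of them equal one with probability at most $e^{-n/20}$. Finally,
$2^{2r}e^{-n/20}\le1/4$.

3) Fix a template of order $q\le Q$ and an index $i>r$, and write $k=k_q$. The
labels of the template involve at most $2L_Q$ points of $\ff_2^r$. The map
$A_i$ fails to be injective on these points with probability at most
$2L_Q^2\,2^{-w}\le1/16$. Condition on $\va_i$ and on an $A_i$ that is
injective on them. The values of $g_i$ at these points are then independent
uniform bits.

A connected simple graph on $\rho+1$ vertices has at most $\rho^2$ edges.
Hence a simple graph with at least $h_q$ edges contains a forest with at least
$\sqrt{h_q}=2k^2$ edges. The function $g_i$ agrees along all edges of this
forest with probability at most $2^{-2k^2}$. There are $q^k\le2^{k^2}$ choices
of $\vp$. Thus $g_i$ fits with probability at most $1/16+2^{-k^2}\le1/8$.

These events are independent for different $i>r$. If at least $3n/4$ functions
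fit, then at least $2n/3$ of those with $i>r$ fit. This has probability at
most $2^n8^{-2n/3}=2^{-n}$. Up to isomorphism of the groups, there are at most
$Q^22^{2rL_Q}\le n^22^{n/2}$ templates of order at most $Q$. The claim
follows, since $n^22^{-n/2}\le1/4$.
\end{IEEEproof}

\subsection{The Instance and Its Linear Schemes}

Fix $G$ as in Lemma~\ref{lem:array}. Call a set $\X\subseteq[n]$
\emph{separating} if the map $\vz\mapsto G(\vz)_{\X}$ is injective. The
instance $\mathcal I(G)$ has one receiver for each separating set $\X$ and
each $i\notin\X$. This receiver knows $\vX_{\X}$ and requests $X_i$. There are
at most $n2^n$ receivers.

Call a subgroup $U\subseteq\Sigma^n$ \emph{admissible} if no nonzero word of
$U$ vanishes on a separating set. By Lemma~\ref{lem:kernel}, the kernel of
every linear scheme for $\mathcal I(G)$ is admissible. So is every subgroup of
an admissible group.

\medskip
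\begin{lemma}
\label{lem:dep}
Let $\Sigma$ be an abelian group of order $q\le Q$, let
$U\subseteq\Sigma^n$ be admissible and nonzero, and let $\vu$ be uniform on
$U$. Then there is an $i\in[n]$ such that $u_i$ and $u_j$ are dependent for
more than $n/L_q$ indices $j\in[n]$.
\end{lemma}

\begin{IEEEproof}
Write $k,L,h$ for $k_q,L_q,h_q$, and put $\Delta=n/L$. Suppose that there is
no such $i$. We construct a template that contradicts
Lemma~\ref{lem:array}.

\emph{Step 1: labelling the words of $U$.} The zero set of a nonzero
$\vu\in U$ is not separating. So we can choose a label
$\lambda(\vu)=\{\vz,\vz'\}$ such that
\begin{equation}
\label{eq:label}
u_i=0\quad\Longrightarrow\quad g_i(\vz)=g_i(\vz').
\end{equation}
Put $\lambda(\vO)=\bot$. Let $J$ be the set of coordinates on which $U$ is not
identically zero. By~(\ref{eq:label}) and property 2) of $G$, we have
$|J|\ge n/3$. For $i\in J$ let $\pi_i=\Pr(u_i=0)$. Since $u_i$ is uniform on a
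nonzero subgroup of $\Sigma$, we have $1/q\le\pi_i\le1/2$.

\emph{Step 2: labels rarely coincide.} For each label $\ell$ that occurs and
each $i\in J$, let
\[
\beta_\ell=\Pr(\lambda(\vu)=\ell),\qquad
\theta_{\ell,i}=\Pr(\lambda(\vu)=\ell\mid u_i=0).
\]
Lemma~\ref{lem:bessel}, applied to the events $u_i=0$, gives
\begin{equation}
\label{eq:bessel}
\sum_{i\in J}(\theta_{\ell,i}-\beta_\ell)^2\le q\Delta\beta_\ell .
\end{equation}
If $\ell=\{\vz,\vz'\}$, then by~(\ref{eq:label}) each of the at least $n/3$
coordinates $i$ with $g_i(\vz)\ne g_i(\vz')$ lies in $J$ and has
$\theta_{\ell,i}=0$. If $\ell=\bot$, then
$\theta_{\ell,i}=\beta_\ell/\pi_i\ge2\beta_\ell$ for all $i\in J$. In both
cases the left side of~(\ref{eq:bessel}) is at least $n\beta_\ell^2/3$. Hence
$\beta_\ell\le3q\Delta/n$.

Let $\gamma_i=\sum_\ell\theta_{\ell,i}^2$. This is the probability that two
independent uniform words of $U$, both conditioned to vanish at $i$, have the
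same label. From $\theta^2\le2\beta^2+2(\theta-\beta)^2$ and
$\sum_\ell\beta_\ell=1$ we obtain
\begin{equation}
\label{eq:gamma}
\sum_{i\in J}\gamma_i
\le\sum_\ell\bigl(2n\beta_\ell^2+2q\Delta\beta_\ell\bigr)\le8q\Delta .
\end{equation}

\emph{Step 3: sampling.} Choose $\vv^1,\ldots,\vv^k$ independently and
uniformly from $U$. The $L$ words $\vu^I=\sum_{j\in I}\vv^j$, for nonempty
$I\subseteq[k]$, are uniform and pairwise independent. For $i\in J$, let $W_i$
be the number of sets $I$ with $u^I_i=0$. Let $P_i$ be the number of ordered
pairs $(I,I')$ of such sets with $\lambda(\vu^I)=\lambda(\vu^{I'})$, where
$I=I'$ is allowed. With $\mu_i=L\pi_i\ge L/q$, we have
\[
\mathbb EW_i=\mu_i,\qquad \mathrm{Var}\,W_i\le\mu_i,\qquad
\mathbb EP_i\le\mu_i+\mu_i^2\gamma_i .
\]
Call $i\in J$ \emph{good} if $W_i\ge\mu_i/2$ and $P_i\le\mu_i^2/(8h)$, and
\emph{bad} otherwise. By the inequalities of Chebyshev and Markov,
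\[
\Pr(i\text{ is bad})\le\frac{4+8h}{\mu_i}+8h\gamma_i
\le\frac{9hq}{L}+8h\gamma_i .
\]
By~(\ref{eq:gamma}) and~(\ref{eq:L}), the expected number of bad coordinates
is at most $73hqn/L<n/4$. Fix $\vv^1,\ldots,\vv^k$ so that fewer than $n/4$
coordinates are bad.

\emph{Step 4: the template.} Put $\tau(I)=\lambda(\vu^I)$. For $i\in[n]$, let
$\vp(i)=(v^1_i,\ldots,v^k_i)$. The edges of $\Gamma_{\vp(i)}$ are the labels,
other than $\bot$, of the words $\vu^I$ that vanish at $i$.
By~(\ref{eq:label}), $g_i$ takes equal values at the two ends of each of these
edges.

If $i$ is good, then by the Cauchy--Schwarz inequality these words carry at
least $W_i^2/P_i\ge2h$ distinct labels. So $\Gamma_{\vp(i)}$ has at least
$2h-1\ge h$ edges, and $g_i$ fits. A good coordinate exists, since
$|J|\ge n/3$. If $i\notin J$, then $\vp(i)=\vO$, and $\Gamma_{\vO}$ contains
every graph $\Gamma_{\vp}$. So $g_i$ fits in this case too. Thus more than
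$3n/4$ of the functions $g_i$ fit, contrary to property 3) of $G$.
\end{IEEEproof}

\subsection{Block Security and Complete Insecurity}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. For all
integers $b\ge1$, $Q\ge2$ and $n\ge CbQ\log^5Q$, there is an instance with $n$
messages and at most $n2^n$ receivers such that:
\begin{enumerate}
\item Some deterministic binary scheme is $(b-t)$-block secure against all
adversaries of strength $t$, for every $t<b$. No scheme over any alphabet has
smaller length.
\item No linear scheme over an alphabet of size at most $Q$ is weakly secure
against all adversaries of strength $1$.
\item Every linear scheme over an alphabet of size $q\le Q$ is completely
insecure against some adversary of strength at most $Cq\log^5q$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $N=n/b$. Since $Q\le N$, the parameter $r$ of Lemma~\ref{lem:array} is
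$O(b\log N)$. By~(\ref{eq:L}),
\[
\frac{rL_Q}{n}=O\Bigl(Q\log^4Q\cdot\frac{\log N}{N}\Bigr)
=O\Bigl(\frac{\log C}{C}\Bigr),
\]
because $(\log N)/N$ decreases for $N\ge3$, and $N\ge CQ\log^5Q$. For large
$C$ the lemma therefore applies. We take the instance $\mathcal I(G)$.

1) Write the message vector as $\vx=(\vz,\vy)$ with $\vz\in\ff_2^r$, and
broadcast
\[
\vs=\vy+\bigl(g_{r+1}(\vz),\ldots,g_n(\vz)\bigr).
\]
Then $\vx=G(\vz)+(\vO,\vs)$. A receiver with a separating set $\X$ computes
$G(\vz)_{\X}$, then $\vz$, and then all of $\vx$. The map
$\vx\mapsto(\vz,\vs)$ is a bijection, so $\vz$ is uniform given $\vs$. By
property 1) of $G$, the scheme has level $b$.

Its length is $n-r$. The set $[r]$ is separating, and the receivers who know
it request all the other $n-r$ messages. So every scheme has length at least
$n-r$.

2) Such a scheme would have level $2$. By Lemma~\ref{lem:kernel}, its kernel
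would be admissible and nonzero, with pairwise independent coordinates. This
contradicts Lemma~\ref{lem:dep}, since $n/L_q>1$.

3) Start with the kernel $U$ and with $\X_A=\varnothing$. While
$U\ne\{\vO\}$, take the index $i$ given by Lemma~\ref{lem:dep}, add it to
$\X_A$, and replace $U$ by $U'=\{\vu\in U:u_i=0\}$.

For $\vu$ uniform on $U$ and any given value of $u_i$, the symbol $u_j$ is
uniform on a coset of $U'_{\{j\}}$. So if $u_i$ and $u_j$ are dependent, then
$U'_{\{j\}}$ is a proper subgroup of $U_{\{j\}}$. Each step therefore lowers
$\sum_j\log|U_{\{j\}}|$ by more than $n/L_q$. This sum is initially at most
$n\log q$, so the process stops after at most $L_q\log q=O(q\log^5q)$ steps.
At that point no nonzero word of the original kernel vanishes on $\X_A$, and
Lemma~\ref{lem:kernel} applies.
\end{IEEEproof}

\medskip
\begin{example}
Take $Q=256$, and let $b$ be as large as the theorem permits. The binary
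scheme is weakly secure against every adversary who holds at most a certain
constant fraction of the $n$ messages. Every linear scheme on messages of at
most one byte gives all $n$ messages to some adversary who holds a constant
number of them.
\end{example}

\subsection{Optimality of the Parameters}

The next lemma is proved by a routine argument of Gilbert--Varshamov type.

\medskip
\begin{lemma}
\label{lem:gv}
Suppose that every receiver knows at least $b$ messages, and let
$M=\min\{m,\binom nb\}$. If $q$ is a prime power, $1\le b'\le n$, and
\begin{equation}
\label{eq:gv}
b\ge b'+\log_q\binom n{b'}+\log_qM+3,
\end{equation}
then there is a scalar linear scheme over $\ff_q$ of level $b'$.
\end{lemma}

\begin{IEEEproof}
Choose a $b$-subset of each $\X_j$. At most $M$ distinct sets are chosen. Let
$\rho=b'+\lceil\log_q\binom n{b'}\rceil+1$, and let $H$ be a uniform
$\rho\times n$ matrix over $\ff_q$. Some $b'$ columns of $H$ are dependent
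with probability less than $\binom n{b'}q^{b'-\rho}\le1/2$. The columns in
some chosen set fail to span $\ff_q^\rho$ with probability less than
$Mq^{\rho-b}\le1/2$. Fix $H$ for which neither event occurs, let $U$ be its
row space, and broadcast the coset $\vx+U$. No nonzero word of $U$ vanishes on
a set $\X_j$, so every receiver can decode. The scheme has level $b'$ by
Lemma~\ref{lem:kernel}.
\end{IEEEproof}

\medskip
\begin{theorem}
\label{thm:tight}
Suppose that an instance has a scheme of level $b\ge1$ over some alphabet, and
let $N=n/b$.
\begin{enumerate}
\item For every prime power $q\ge6N$, there is a scalar linear scheme over
$\ff_q$ of level at least $b/(4\log6N)-4$.
\item If $q$ is a prime power and no scalar linear scheme over $\ff_q$ has
level $2$, then $mn^2>q^{b-5}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By~(\ref{eq:delta}), every receiver knows at least $b$ messages.

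1) Put $q_0=6N$, $y=b/(4\log q_0)$ and $b'=\lfloor y\rfloor-3$. We may assume
that $b'\ge1$. The right side of~(\ref{eq:gv}) does not increase with $q$, so
it suffices to check~(\ref{eq:gv}) at the real number $q_0$. We have
$M\le(eN)^b\le(q_0/2)^b$. It is therefore enough to show that
\[
b\ge(b'+3)\log q_0+b'\log(en/b').
\]
The first term is at most $y\log q_0$. As $x\log(en/x)$ increases on $(0,n]$,
the second is at most
\[
y\log(en/y)\le y\log(2q_0\log q_0)\le3y\log q_0 .
\]
Their sum is at most $4y\log q_0=b$.

2) Inequality~(\ref{eq:gv}) must fail for $b'=2$, and so
$b<5+\log_q(mn^2)$.
\end{IEEEproof}
\medskip

For fixed $Q$ and the least admissible $n$, the instance of
Theorem~\ref{thm:main} has $2^{O(b)}$ receivers. By part 2), this is optimal
up to the constant in the exponent.

To describe the range of alphabets, consider all instances with $n$ messages
that have a binary scheme of level $b$. Let $Q^*(n,b)$ be the least number
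such that each of them has a linear scheme of level $2$ over some alphabet of
size at most $Q^*(n,b)$.

\medskip
\begin{corollary}
\label{cor:threshold}
If $b\ge2$ and $N=n/b\ge2$, then
\[
\frac{N}{C\log^5N}\le Q^*(n,b)\le48N\log6N .
\]
\end{corollary}

\begin{IEEEproof}
Let $Q=\lfloor N/(C\log^5N)\rfloor$. If $Q\ge2$, then Theorem~\ref{thm:main}
gives $Q^*(n,b)\ge Q+1$. Otherwise the lower bound is trivial.

If $b\ge24\log6N$, apply Theorem~\ref{thm:tight} with a power of two in
$[6N,12N)$. Otherwise $n<24N\log6N$. In that case a Reed--Solomon code over a
field of size in $[n,2n)$ gives level $\delta\ge b\ge2$.
\end{IEEEproof}

\section{Role of the Alphabet Size under Small Leakage}
\label{sec:leak}

By~(\ref{eq:delta}), a leakage $\epsilon<1/2$ does not raise the best level
$\delta$ over large alphabets. By Lemma~\ref{lem:kernel}, it does not help
linear schemes over any alphabet. It does help nonlinear binary schemes,
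because approximate $b$-wise independence needs much less randomness than
exact independence. That fact is well known~\cite{NN}, and has been used for
exposure-resilient functions~\cite{DSS}. The next theorem shows how much of
this gain survives the decoding constraints. Its second part uses a covering
argument that Erd\H{o}s~\cite{Erdos} applied to hypergraph colouring.

\medskip
\begin{theorem}
\label{thm:leak}
\leavevmode
\begin{enumerate}
\item Consider an instance with $m_0\le m$ distinct sets $\X_j$. Let
$0<\epsilon<1/2$, and let $b$ be a positive integer with
\[
b\le\delta-\log m_0-\log\log n-3\log(1/\epsilon)-5 .
\]
Then some binary scheme of length $n$, with a private key, has level $b$ with
leakage $\epsilon$.
\item For all integers $4\le a\le\delta$, there is an instance with
$m\le64a^42^a$ receivers, each knowing $\delta$ messages, on which every
binary scheme of level $b$ with leakage $\epsilon<1/2$ satisfies
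\[
b<\delta-a+\log(2a+2).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $M=\lceil5\cdot2^b\epsilon^{-2}\log n\rceil$, and draw a list of $M$
independent uniform words from $\ff_2^n$. Apply Theorem~\ref{thm:hoef} to each
$b$-set $T$ and each subset of $\ff_2^T$. Except with probability
\[
n^b\,2^{2^b}e^{-M\epsilon^2/2}<1/4,
\]
the empirical distribution of the list on every $b$-set is within total
variation distance $\epsilon/2$ of uniform.

Call an entry \emph{ambiguous} if it agrees with another entry on some $\X_j$.
Since $M\le6\cdot2^b\epsilon^{-2}\log n$, the expected fraction of ambiguous
entries is at most $m_0M2^{-\delta}<\epsilon/4$. With probability at least
$1/2$ this fraction is at most $\epsilon/2$. Fix a list with both properties
and delete its ambiguous entries. For a uniform remaining entry $\vc$, each
$\vc_T$ with $|T|\le b$ is within $\epsilon$ of uniform.

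The sender uses $\vc$ as the key and broadcasts $\vs=\vx+\vc$. Receiver $j$
computes $\vc_{\X_j}$, identifies $\vc$, and recovers $\vx$. The broadcast is
independent of $\vc$, and $\vx=\vs+\vc$. Hence the leakage is at most
$\epsilon$.

2) Split the messages into a set $D$ of size $\delta-a$ and a set $P$ of size
$2a^2$. Call $Z\subseteq P$ \emph{large} if $|Z|\ge a^2-a$. A uniform
$a$-subset of $P$ lies in a given large set with probability at least
\[
\Bigl(\frac{a^2-2a}{2a^2}\Bigr)^a=2^{-a}(1-2/a)^a\ge2^{-a-4}.
\]
Draw $32a^22^a$ such subsets independently. Some large set contains none of
them with probability at most $2^{2a^2}e^{-2a^2}<1$. So there is a family of
at most $32a^22^a$ sets of size $a$ such that every large set contains a
member. For each member $Y$ and each $i\in P\setminus Y$, introduce a receiver
who knows $D\cup Y$ and requests $X_i$.

Consider any binary scheme. Fix a value of the broadcast and a value of
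$\vx_D$. If two message vectors consistent with these values agree on a large
set, then they agree on some $D\cup Y$, and by decodability they are equal. So
the consistent vectors, restricted to $P$, form a code of length $2a^2$ and
distance at least $a^2+a$. By Theorem~\ref{thm:plotkin}, there are at most
$a+1$ of them.

Each value of the broadcast is thus consistent with at most
$(a+1)2^{\delta-a}$ message vectors. If $2^b$ is at least twice this number,
then the leakage on any $b$-set is at least $1/2$.
\end{IEEEproof}
\medskip

Given a large bound $m\le2^\delta$ on the number of receivers, part 2) can be
applied with $a=\log m-O(\log\log m)$. Some instance then forces every binary
scheme to lose $\log m-O(\log\log m)$ against the level $\delta$.

\medskip
\begin{example}
In the instance of~\cite[Section IV-D]{DSC}, all receivers know the same
$\delta=n-m$ messages, so $m_0=1$. When $m/n$ is a fixed number in $(0,1)$,
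the sphere-packing bound used there keeps binary linear schemes a constant
factor below the level $\delta$ of the Reed--Solomon scheme. By
Theorem~\ref{thm:leak}, a binary scheme with a private key reaches level
$\delta-O(\sqrt n)$ with leakage $2^{-\sqrt n}$.
\end{example}

\section{Conclusion and Open Questions}
\label{sec:concl}

The minimum distance describes the security level of a scalar linear scheme
exactly, but over small alphabets it can be very far from the level that the
instance allows. On an instance with a binary scheme of level $b\ge2$, linear
schemes may need an alphabet of size nearly $n/b$ to withstand a single known
message. An alphabet of nearly that size always suffices.

Several questions remain. The bounds of Corollary~\ref{cor:threshold} differ
by a polylogarithmic factor, and we have no explicit array with the properties
of Lemma~\ref{lem:array}. We also do not know whether the level in
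Theorem~\ref{thm:leak} can be reached without a key.

Finally, our instance has many requests for the same message. When every
message is requested at most once, Lemma~\ref{lem:gv} gives binary linear
schemes of level $\Omega(\delta/\log n)-O(1)$. Can nonlinear binary schemes
without leakage beat binary linear ones by an unbounded factor in that case?

\begin{thebibliography}{99}

\bibitem{BK}
Y.~Birk and T.~Kol, ``Coding on demand by an informed source (ISCOD) for
efficient broadcast of different supplemental data to caching clients,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp.~2825--2830, 2006.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side
information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3,
pp.~1479--1494, 2011.

\bibitem{LS}
E.~Lubetzky and U.~Stav, ``Non-linear index coding outperforming the linear
optimum,'' arXiv:0806.1919, 2008.

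\bibitem{AHLSW}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting
with side information,'' in \emph{Proc. FOCS}, 2008.

\bibitem{ESG}
S.~El~Rouayheb, A.~Sprintson, and C.~Georghiades, ``On the index coding
problem and its relation to network coding and matroid theory,'' \emph{IEEE
Trans. Inf. Theory}, vol.~56, no.~7, pp.~3187--3195, 2010.

\bibitem{DSC}
S.~H. Dau, V.~Skachek, and Y.~M. Chee, ``Secure index coding with side
information,'' arXiv:1011.5566, 2010.

\bibitem{DSCj}
S.~H. Dau, V.~Skachek, and Y.~M. Chee, ``On the security of index coding with
side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6,
pp.~3975--3988, 2012.

\bibitem{BN}
K.~Bhattad and K.~R. Narayanan, ``Weakly secure network coding,'' in
\emph{Proc. NetCod}, 2005.

\bibitem{OVYKY}
L.~Ong, B.~N. Vellambi, P.~L. Yeoh, J.~Kliewer, and J.~Yuan, ``Secure index
coding: Existence and construction,'' in \emph{Proc. ISIT}, 2016,
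arXiv:1602.01149.

\bibitem{SM}
D.~R. Stinson and J.~L. Massey, ``An infinite class of counterexamples to a
conjecture concerning nonlinear resilient functions,'' \emph{J. Cryptology},
vol.~8, pp.~167--173, 1995.

\bibitem{Riis}
S.~Riis, ``Linear versus non-linear Boolean functions in network flow,'' in
\emph{Proc. CISS}, 2004.

\bibitem{DFZ}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Linearity and solvability in
multicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10,
pp.~2243--2256, 2004.

\bibitem{Hoef}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{MS}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting
Codes}. North-Holland, 1977.

\bibitem{NN}
J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient constructions
and applications,'' \emph{SIAM J. Comput.}, vol.~22, no.~4, pp.~838--856,
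1993.

\bibitem{DSS}
Y.~Dodis, A.~Sahai, and A.~Smith, ``On perfect and adaptive security in
exposure-resilient cryptography,'' in \emph{Proc. EUROCRYPT}, 2001.

\bibitem{Erdos}
P.~Erd\H{o}s, ``On a combinatorial problem. II,'' \emph{Acta Math. Acad. Sci.
Hungar.}, vol.~15, pp.~445--447, 1964.

\end{thebibliography}

\end{document}
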